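\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Homogeneity of Split Criteria:\\ A Short Proof of Robustness to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees are often grown from data in which some labels are wrong. Ghosh, Manwani and Sastry proved that, for large samples, symmetric label noise does not alter the split chosen by the Gini, misclassification or twoing criterion. This paper proves their theorem in a few lines. The three criteria are instances of one homogeneous expression in the conditional mean of the label, and noise multiplies that mean by a constant. The same expression reduces their sample complexity bound for splits to Hoeffding's inequality and the triangle inequality.
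\end{abstract}

\section{Introduction}

A decision tree is usually grown by choosing, at each node, the split that scores best on the training labels. Since these labels may be wrong, one would like to know when the errors affect the choice. The basic model, due to \citet{AL88}, flips every label independently with the same probability $\eta$.

\citet{GMS16} showed that for $\eta\ne1/2$ such noise does not change the best split in the large sample limit, whether splits are scored by Gini impurity, by misclassification rate or by the twoing rule. Their proof is elementary and takes the criteria one at a time. It derives the noisy class fractions, substitutes them into each criterion and simplifies. For the two impurities this produces additive terms that then have to cancel, and for misclassification the cases $\eta<1/2$ and $\eta>1/2$ are separated. Their finite sample bound needs three further calculations, again one for each criterion.

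Later work has pursued other questions. \citet{BLMT22} analyze top-down algorithms as boosters under adversarial noise. \citet{WY24} and \citet{SGD24} study the design of loss functions for trees with noisy labels. We know of no shorter published proof of the theorem. One can shorten the original by using the classical fact that, for two classes, the Gini gain is a reduction in variance and equals twice the twoing score \citep{BFOS84}. This merges two of the calculations and leaves the one for misclassification, with its two cases, as it was.

In this paper we do not calculate any criterion under noise. We write all three \emph{noise-free} criteria in the single form
\[
c\,\bigl(\E|M|^k-|\E M|^k\bigr),
\]
where $M$ is the mean label in the child to which a random example is sent. Noise multiplies $M$ by $1-2\eta$, and the theorem follows. There are no noise terms to cancel and no cases in $\eta$. The formula also shows that each criterion ranks splits by a norm of $M$, so one triangle inequality replaces the three finite sample calculations.

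The ingredients are familiar. The variance form of the Gini gain is mentioned above. The scaling of averages of $\pm1$ labels by $1-2\eta$ is standard in learning with noise \citep[see, e.g.,][]{K98,RMW15}, and Ghosh et al.\ use it themselves for the vote at a leaf. Our contribution is to observe that this one scaling settles all three split criteria as well.

\section{Label Noise, Split Criteria and Robustness}

The setting is that of \citet{GMS16}, with two classes and binary splits.

\subsection{The Noise Model}

Examples $(\xx,y)$, with $y\in\{1,-1\}$, are drawn independently from a distribution $\D$. The learner sees a label $\tilde y$ in place of $y$. Under \emph{symmetric} noise of rate $\eta\in[0,1]$ we have $\tilde y=sy$, where the sign $s$ is drawn afresh for each example, is independent of $(\xx,y)$, and equals $-1$ with probability $\eta$. We write
\[
\lambda=\E s=1-2\eta .
\]
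The noise is \emph{class conditional} if the flip probability is $\eta_+$ for positive examples and $\eta_-$ for negative ones. It is \emph{non-uniform} if the flip probability is a function $\eta_{\xx}$ of the features.

\subsection{Criteria for Choosing a Split}

A split rule $f$ from a family $\F$ sends an example at a node $v$ to the child $f(\xx)\in\{l,r\}$. Let $a$ be the fraction of examples sent to the left. Let $p$ and $q=1-p$ be the fractions of positive and negative examples at $v$, and let $p_l,q_l$ and $p_r,q_r$ be those in the children. An impurity $G$ scores $f$ by its \emph{gain}
\begin{equation}\label{eq:gain}
C(f)=G(p)-aG(p_l)-(1-a)G(p_r).
\end{equation}
The Gini impurity is $2pq$ and the misclassification impurity is $\min\{p,q\}$. The twoing rule uses the score
\begin{equation}\label{eq:twoing}
C(f)=\tfrac14\,a(1-a)\bigl[\,|p_l-p_r|+|q_l-q_r|\,\bigr]^2 .
\end{equation}
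A split with an empty child has score $0$.

\subsection{Noise Tolerance}

Fix a node $v$ that is reached with positive probability. By the strong law of large numbers, the fractions above converge almost surely to the corresponding probabilities, and the three criteria are continuous in them. (A child of probability zero is almost surely empty.) The large sample value of a criterion is therefore \eqref{eq:gain} or \eqref{eq:twoing} with probabilities in place of fractions. We denote it by $C(f)$ for the label $y$ and by $C^\eta(f)$ for the label $\tilde y$.

\begin{definition}\label{def:split}
A criterion is \emph{noise-tolerant} if $\argmax_{f\in\F}C^\eta(f)=\argmax_{f\in\F}C(f)$.\footnote{Ghosh et al.\ write $\arg\min$ in their definition and use maximizers in their proof. Theorem~\ref{thm:main} gives both.}
\end{definition}

\begin{definition}\label{def:tree}
A tree learning algorithm is \emph{noise-tolerant} if the two trees that it grows from the large sample values, with and without noise, have equal error under $\D$.
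\end{definition}

\section{Theoretical Results}

We treat splits first, then leaves, then whole trees and finite samples. Expectations at a node are conditional on $\xx$ reaching that node. This event depends only on $\xx$, so $s$ keeps its law and remains independent of $(\xx,y)$.

\subsection{Robustness of the Split Criteria}

\begin{theorem}[\citealp{GMS16}, Theorem 3]\label{thm:main}
The Gini, misclassification and twoing criteria are noise-tolerant under symmetric noise of any rate $\eta\neq1/2$. In fact, every split rule $f$ satisfies
\[
C^\eta(f)=|1-2\eta|^k\,C(f),
\]
with $k=1$ for misclassification and $k=2$ for the other two.
\end{theorem}

\begin{proof}
Let $M=\E[y\mid f(\xx)]$. It equals $p_l-q_l$ with probability $a$ and $p_r-q_r$ otherwise, and $\E M=p-q$. Since $p+q=1$,
\[
2pq=\tfrac12-\tfrac12|p-q|^2,\qquad \min\{p,q\}=\tfrac12-\tfrac12|p-q|,
\]
and likewise in each child. The bracket in \eqref{eq:twoing} is the distance between the two values of $M$, so the twoing score is $\frac14\Var M$. Hence each of the criteria is
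\begin{equation}\label{eq:key}
C(f)=c\,\bigl(\E|M|^k-|\E M|^k\bigr),
\end{equation}
with $c=\frac12$ for the two gains and $c=\frac14$ for twoing.

Noise replaces $M$ by $\E[sy\mid f(\xx)]=\lambda M$, and so multiplies \eqref{eq:key} by $|\lambda|^k>0$.
\end{proof}

\begin{remark}[Entropy and other impurities]\label{rem:entropy}
The proof applies to every impurity $A-B|p-q|^k$ with $B,k>0$. Appendix~\ref{app:converse} shows that, under mild conditions, no other impurity is always noise-tolerant. So the homogeneity used in the proof is also necessary. This accounts for the failure of entropy, for which Ghosh et al.\ give a numerical counterexample.
\end{remark}

\subsection{Robustness of the Vote at a Leaf}

\begin{theorem}[\citealp{GMS16}, Theorem 5]\label{thm:leaf}
Suppose that all flip probabilities are below $1/2$. In the large sample limit, the majority label at a leaf is unchanged (a) by symmetric noise, and (b) by non-uniform noise if the leaf contains only one true class.
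\end{theorem}

\begin{proof}
The majority label is the sign of the mean label. In (a), $\E\tilde y=\lambda\,\E y$. In (b), $y$ is constant on the leaf, so $\E\tilde y=\E[1-2\eta_{\xx}]\,\E y$. Both multipliers are positive.
\end{proof}

\subsection{Robustness of the Whole Tree: Large Samples}

Consider symmetric noise with $\eta<1/2$ and an algorithm that uses one of the three criteria, breaks ties by a fixed rule and does not prune. It may stop at a node on account of its depth, its share of the data, or the absence of a split with positive score.

Suppose a node covers the same region in the noisy and the noise-free tree, as the root does. By Theorem~\ref{thm:main}, either both trees stop there or both choose the same split. By induction on depth they have the same nodes, and by Theorem~\ref{thm:leaf} they have the same leaf labels. The algorithm thus satisfies Definition~\ref{def:tree}. The same holds for a random forest of such trees, after conditioning on its label-independent random choices.

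\begin{remark}[Class conditional noise]
Here $\E[\tilde y\mid\xx,y]=\alpha y+\beta$, with $\alpha=1-\eta_+-\eta_-$ and $\beta=\eta_--\eta_+$. So $M$ becomes $\alpha M+\beta$. For $k=2$, \eqref{eq:key} is $c\Var M$, which is multiplied by $\alpha^2$. The Gini and twoing criteria therefore tolerate class conditional noise whenever $\eta_++\eta_-\ne1$, and the rates need not be known. Ghosh et al.\ leave this case open. The conclusion concerns the splits only, because the shift $\beta$ can change the vote at a leaf.
\end{remark}

\subsection{Sample Complexity}

Now fix $n$ noise-free examples at a node, so that only the flips are random. Let the noise be symmetric and let $0<\delta<1$. The next two statements are Lemmas 7 and 8 of \citet{GMS16}, the second with an explicit constant. We prove them in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:leaf}
Let $\eta<1/2$ and $\rho=|p-q|>0$. If $n\ge 2\ln(1/\delta)/(\lambda\rho)^2$, then with probability at least $1-\delta$ the noisy sample has the same majority label as the noise-free one.
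\end{lemma}

\begin{lemma}\label{lem:split}
Let $\eta\ne1/2$ and fix any of the three criteria. Suppose that on the noise-free sample the score of $f_1$ exceeds that of $f_2$ by $\rho>0$. If $n\ge16\ln(8/\delta)/(\lambda\rho)^2$, then with probability at least $1-\delta$ the rule $f_1$ also scores higher on the noisy sample.
\end{lemma}

\section{Conclusion}

The Gini, misclassification and twoing criteria all choose the split whose conditional mean label has the largest $L^1$ or $L^2$ norm. Symmetric noise multiplies all these conditional means by the same number, and so preserves the choice unless that number is zero. This proves the theorem of Ghosh, Manwani and Sastry in full, and the triangle inequality carries the argument over to finite samples.

\appendix

\section{Proofs of the Sample Complexity Bounds}\label{app:sample}

We use the inequality of \citet{H63} in the following form. If $Z$ is the average of $m$ independent random variables with values in $[-1,1]$ and $t>0$, then each of the events $Z-\E Z\ge t$ and $Z-\E Z\le-t$ has probability at most $e^{-mt^2/2}$.

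\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
By symmetry assume $p>q$. The average noisy label has expectation $\lambda\rho>0$. The probability that it is not positive is therefore at most $e^{-n(\lambda\rho)^2/2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Identity \eqref{eq:key} holds for every distribution. We apply it to the uniform distribution on the $n$ examples, and write $\|\cdot\|_k$ for the corresponding $L^k$ norm. Let $M_j$ and $\tilde M_j$ be the conditional means of the noise-free and the noisy sample labels under $f_j$. The last term of \eqref{eq:key} does not depend on the split, so it suffices to show that $\|\tilde M_1\|_k>\|\tilde M_2\|_k$. As the norms lie in $[0,1]$ and $ck\le1$,
\[
\rho=c\bigl(\|M_1\|_k^k-\|M_2\|_k^k\bigr)\le\|M_1\|_k-\|M_2\|_k .
\]

Put $L=\ln(8/\delta)$. On a child of $f_j$ that holds $m\ge1$ examples, Hoeffding's inequality gives $(\tilde M_j-\lambda M_j)^2<2L/m$, except with probability at most $2e^{-L}=\delta/4$. With probability at least $1-\delta$ this holds on all the children, of which there are at most four. Such a child has weight $m/n$, so for $j=1,2$,
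\[
\|\tilde M_j-\lambda M_j\|_k\le\|\tilde M_j-\lambda M_j\|_2<\sqrt{4L/n}\le|\lambda|\rho/2 .
\]
The triangle inequality now gives
\[
\|\tilde M_1\|_k-\|\tilde M_2\|_k>|\lambda|\bigl(\|M_1\|_k-\|M_2\|_k\bigr)-|\lambda|\rho\ge0. \qedhere
\]
\end{proof}

\section{Necessity of Homogeneity}\label{app:converse}

This appendix justifies Remark~\ref{rem:entropy} and is not used elsewhere. The argument adapts the classical characterization of power means as the homogeneous quasi-arithmetic means \citep[Chapter III]{HLP34}. \citet{Z19} compares the splits chosen by smooth impurities, and also realizes a prescribed pair of splits with two features.

\begin{proposition}
Let $G$ be continuous on $[0,1]$ and strictly increasing on $[0,\frac12]$, with $G(p)=G(1-p)$. Suppose that its gain is noise-tolerant for every distribution, every family of two split rules and every symmetric noise rate $\eta\in(0,\frac12)$. Then $G(p)=A-B|p-q|^k$ for some constants $A$ and $B,k>0$.
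\end{proposition}

\begin{proof}
Put $\phi(t)=G(\frac12)-G(\frac{1+t}2)$ and rescale $G$ so that $\phi(1)=1$. Then $\phi$ is even and restricts to an increasing homeomorphism of $[0,1]$. At a node with $p=\frac12$, the gain of a split is $\E\phi(M)$ without noise and $\E\phi(\lambda M)$ with noise.

Given $0<u<w\le1$, let $\theta=w/(u+w)$ and define $t\in(u,w)$ by
\[
\phi(t)=\theta\phi(u)+(1-\theta)\phi(w).
\]
Let $\mu_1$ put mass $\theta$ on $u$ and mass $1-\theta$ on $-w$, and let $\mu_2$ be uniform on $\{t,-t\}$. Both laws have mean zero. Let $y$ be a fair sign and, given $y$, draw two features independently with $\Pr[x_j=z\mid y]=(1+zy)\mu_j(z)$. Then $x_j$ has law $\mu_j$, and the split on the sign of $x_j$ has $M=x_j$. These two splits tie by the choice of $t$, so they must also tie under noise:
\[
\phi(\lambda t)=\theta\phi(\lambda u)+(1-\theta)\phi(\lambda w)\qquad(0<\lambda<1).
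\]

Fix $\lambda$ and let $h(z)=\phi(\lambda\phi^{-1}(z))$. The two displays say that the graph of $h$ over $(0,1]$ meets each of its chords at an interior point. It follows that $h$ is affine. Otherwise it would differ from some chord on a maximal open interval, and the chord over that interval would have no such point. Since $h$ is continuous with $h(0)=0$ and $h(1)=\phi(\lambda)$, we get $\phi(\lambda z)=\phi(\lambda)\phi(z)$ for all $\lambda,z\in(0,1]$. Thus $r\mapsto\ln\phi(e^{-r})$ is continuous and additive on $[0,\infty)$, hence linear. So $\phi(z)=|z|^k$, and $k>0$ because $\phi$ is strictly increasing on $[0,1]$.
\end{proof}

For entropy, $\phi(t)$ is proportional to $t^2/2+t^4/12+\cdots$, which is not a power of $|t|$.

\end{document}
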